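\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}

\title{\bfseries In High Dimension, Randomized Fixed-Step Methods Beat\\
Every Deterministic Algorithm at Making Gradients\\
of Smooth Convex Functions Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lemniscate acceleration and OGM-G are the best fixed-step methods for
reducing the gradient norm of a smooth convex function. We show that, once
coin flips are allowed, no deterministic algorithm is minimax optimal for this
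task. Fix any budget $N\ge1$, and bound either the initial distance or the
initial function gap. There is a finite list of fixed-step methods such that
running a suitably drawn one gives a strictly smaller worst-case expected
squared gradient norm than every deterministic first-order algorithm, adaptive
or not, in dimension $d\ge2N+2$.

The proof rests on an exact characterization. The infimal risk of such mixtures
equals the best lower bound that a single function on a Hilbert space imposes
on all gradient-span algorithms. It also equals the limit, as $\nu\to0$, of the
dimension-free minimax risk of arbitrary randomized algorithms whose points
have norm at most $1/\nu$ and whose oracle may err by $\nu$. The
characterization holds for strongly convex functions too and, under a
function-gap bound, for nonconvex ones. For $L$-smooth nonconvex functions we
give an explicit randomized method with expected squared gradient norm at most
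$2L(f(x_0)-\inf f)/(2N+1)$.
\end{abstract}

\section*{Preface}

A computer search returns the best algorithm among those it was told to
consider. How large must that family be for the answer to be the best algorithm
outright? For the gradient norm, this paper finds that adaptivity does not make
the usual family large enough. In the models specified below, one random draw
before the first step does.

\section{Introduction}

Performance estimation programming (PEP) \cite{DT14,THG17} computes the worst
case of a fixed-step first-order method by a semidefinite program (SDP).
Optimizing over the stepsizes led to the optimized gradient method
\cite{KF16} and to its gradient-norm analogue OGM-G \cite{KF21}, and the search
was systematized in \cite{DVR24}. Kim, Ryu, and Das Gupta \cite{KRD26}
automated it and discovered \emph{lemniscate acceleration}. On $L$-smooth
convex functions this method guarantees
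\begin{equation}\label{eq:lemni}
\norm{\nabla f(x_N)}^2\le\frac{L^2\norm{x_0-x_\star}^2}{\Omega_N^2},
\end{equation}
where $\Omega_N\sim N^2/\varpi^2$ and $\varpi$ is the lemniscate constant.

For the final function value and the final distance, the methods found in this
way are optimal far beyond the fixed-step class
\cite{Drori17,DT22,Drori26}. Each proof exhibits one function on which no method
moving in the span of its gradients does better. The gradient norm is the
remaining standard criterion. Its optimal order is classical \cite{Nem92}, and
OGM-G and lemniscate acceleration are exactly optimal among fixed-step methods
\cite{GJP26}. Drori \cite[Section~8]{Drori26} proposes extending the hard
functions to match these two methods.

\subsection{Contribution}

We identify the exact minimax risk for the gradient norm and show that it lies
beyond the reach of deterministic algorithms. A \emph{mixture} draws one of
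finitely many $N$-step fixed-step methods and runs it. Let $V_N$ be the
infimum, over mixtures, of the worst-case value of $\E\norm{\nabla f(x_N)}^2$.

The first result (Theorem~\ref{thm:minimax}) is a matching lower bound. One
function on a Hilbert space forces $\norm{\nabla f(x_N)}^2\ge V_N$ on every run
of every gradient-span algorithm. The bound $V_N$ also holds for arbitrary
randomized algorithms in high dimension, at every finite precision. In these
models, adaptivity and function values add nothing to randomization.

The second result (Theorem~\ref{thm:gap}) concerns smooth convex functions. For
every $N\ge1$ and either initial condition, there is $\gamma_N>0$ such that
every deterministic algorithm in dimension $d\ge2N+2$ has risk at least
$V_N+\gamma_N$. Here the oracle is exact and the queries are unrestricted. It
follows that no single hard function can match \eqref{eq:lemni}, the OGM-G
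bound, or the guarantee of any other deterministic algorithm.

Finally, the characterization suggests new methods. For smooth nonconvex
functions it leads to gradient descent with stepsize $\pi/(2L)$ and a randomly
shortened last step (Theorem~\ref{thm:cos}).

We do not obtain a closed form for $V_N$, and we do not show that
$\gamma_N/V_N$ stays bounded away from zero as $N\to\infty$.

\subsection{Prior work}

\paragraph{From adaptive methods to fixed steps.}
The closest precursor of Theorem~\ref{thm:minimax} is the work of Drori and
Taylor \cite{DT20}. They convert a function-value guarantee for a greedy
subspace search into the same guarantee for a fixed-step method. We allow any
search rule, and a mixture takes the place of their single method. The argument
combines the convexity of Gram data \cite{THG17} with the minimax principle for
randomized algorithms \cite{Yao77}.

\paragraph{Lower bounds.}
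Resisting oracles go back to \cite{NY83}; we use the rotation form found in
\cite{CDHS20}. Hiding a hard function by a random isometry is likewise standard
\cite{WS16,CDHS20}. Those arguments for randomized algorithms use a chain
structure that our hard function is not known to have. We replace it by
rounding and a union bound, which is why finite precision enters.

\paragraph{Random stepsizes.}
Randomization accelerates gradient descent on separable functions \cite{AP24},
and random or adaptive stepsizes for general convex functions are studied in
\cite{Rand26,Adapt26}. The possibility that randomized or adaptive methods
outperform OGM-G is pointed out in \cite{Rand26}. Theorem~\ref{thm:gap} compares
mixtures with all deterministic algorithms at once. Returning a random iterate
in nonconvex optimization is a familiar device \cite{GL13}.

\subsection{Organization}

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:method}
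develops the characterization of $V_N$. Section~\ref{sec:cases} applies it to
convex and to nonconvex functions, and Section~\ref{sec:conclusion} lists what
remains open. Appendices~\ref{app:precision} and~\ref{app:far} contain two
deferred proofs.

\section{Background on the oracle model}\label{sec:background}

\paragraph{Instances.}
Fix $N\ge1$, $L>0$, and $-L\le\mu<L$. The class $\mathcal F_{\mu,L}$ consists of
the differentiable functions, on any real Hilbert space, that satisfy
\begin{equation}\label{eq:class}
\tfrac\mu2\norm{y-x}^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\tfrac L2\norm{y-x}^2
\end{equation}
for all $x,y$. Their gradients are $L$-Lipschitz. We normalize $x_0=0$ and
$f(0)=0$, and fix one of two initial conditions:
\begin{itemize}
\item[(D)] $f$ has a minimizer with $\norm{x_\star}\le1$ (used only when $\mu\ge0$);
\item[(F)] $\inf f\ge-1$.
\end{itemize}
Write $\cP$ for the resulting class of instances. Every $f\in\cP$ has
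$\norm{\nabla f(0)}\le\max\{L,\sqrt{2L}\}$.

\paragraph{Algorithms.}
An algorithm queries $f$ and $\nabla f$ at $x_0=0,x_1,\dots,x_{N-1}$ and outputs
$x_N$. Its \emph{risk} is the supremum of $\E\norm{\nabla f(x_N)}^2$ over
instances. The instance is fixed before any coin is flipped.

A \emph{fixed-step first-order method} (FSFOM) $M=\{h_{i,j}\}$ sets
\[
x_i=x_{i-1}-\frac1L\sum_{j<i}h_{i,j}\nabla f(x_j),\qquad i=1,\dots,N.
\]
Let $\mathcal M_N$ be the set of FSFOMs and put
$\cE(M,f)\triangleq\norm{\nabla f(x_N)}^2$. By induction on $i$, on a bounded
subset of $\mathcal M_N$ the iterates are bounded and Lipschitz in $M$,
uniformly over $f\in\cP$. We consider four further classes.
\begin{itemize}
\item A \emph{mixture} is a finitely supported distribution $p$ on
$\mathcal M_N$. Its risk is
$\mathcal R(p)\triangleq\sup_{f\in\cP}\E_{M\sim p}\,\cE(M,f)$.
\item A \emph{span algorithm} picks
$x_i\in\operatorname{span}\{\nabla f(x_j):j<i\}$ by any rule, possibly adaptive
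and random, with an exact oracle.
\item A \emph{deterministic algorithm} on $\R^d$ picks each $x_i$, $i\ge1$, as
an arbitrary function of the earlier exact answers. Its risk is taken over
instances on $\R^d$.
\item A \emph{precision-$\nu$ algorithm} specifies, for every $d$, a random seed
and measurable rules that pick $x_i\in\R^d$ with $\norm{x_i}\le1/\nu$ from the
seed and the earlier answers. Each value and each gradient may be reported with
an error of norm at most $\nu$. The risk is taken over $d$, the instance, and
the oracle.
\end{itemize}

\paragraph{Three constructions.}
The class $\cP$ is closed under the following operations.

\emph{Restriction.} Restrict $f$ to a finite-dimensional subspace, containing
$x_\star$ in case (D). Gradients are projected onto the subspace. Hence any
finite set of runs can be reproduced in finite dimension.

\emph{Direct sum.} For $0<\lambda<1$, let
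$f(u,w)=\lambda f_1(u/\sqrt\lambda)+(1-\lambda)f_2(w/\sqrt{1-\lambda})$. An FSFOM
acts on the two blocks separately, so for all $M$,
\begin{equation}\label{eq:sum}
\cE(M,f)=\lambda\,\cE(M,f_1)+(1-\lambda)\,\cE(M,f_2).
\end{equation}

\emph{Ultraproduct.} Let $f_n\in\cP$ be defined on $\mathcal H_n$, and fix a
nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Bounded sequences
$x=(x^n)$ with $x^n\in\mathcal H_n$, modulo null sequences, form a Hilbert
space under $\ip xy=\lim_{\mathcal U}\ip{x^n}{y^n}$ \cite{Hei80}. Put
$f(x)=\lim_{\mathcal U}f_n(x^n)$. Inequality \eqref{eq:class} and the initial
condition pass to the limit. Thus $f\in\cP$, $\nabla f(x)=(\nabla f_n(x^n))$,
and $\cE(M,f)=\lim_{\mathcal U}\cE(M,f_n)$.

\section{Methodology}\label{sec:method}

\paragraph{The design problem.}
Fixed-step design minimizes $\sup_f\cE(M,f)$ over $M\in\mathcal M_N$. We
minimize over mixtures instead:
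\[
V_N\triangleq\inf_p\mathcal R(p).
\]

\begin{thm}\label{thm:minimax}
Let $N\ge1$ and $-L\le\mu<L$. Assume \textup{(F)}, or assume \textup{(D)} and
$\mu\ge0$.
\begin{enumerate}
\item[\textup{(a)}] There is $f^{\mathrm{hard}}\in\cP$, on a Hilbert space, such
that every run of every span algorithm has
$\norm{\nabla f^{\mathrm{hard}}(x_N)}^2\ge V_N$. No instance has this property
with a larger constant. In particular, $V_N$ is the minimax risk of span
algorithms.
\item[\textup{(b)}] For every $\nu>0$, every precision-$\nu$ algorithm has risk
at least $V_N$. The infimum of these risks tends to $V_N$ as $\nu\to0$.
\end{enumerate}
\end{thm}

\paragraph{From many methods to one hard function.}
A minimax argument normally produces a hard distribution of instances. By
\eqref{eq:sum}, such a distribution can be replaced by a single instance.

\begin{lem}[Minimax identity]\label{lem:minimax}
For every nonempty $\cT\subseteq\mathcal M_N$,
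\[
\inf_{p\text{ supported in }\cT}\mathcal R(p)
=\max_{f\in\cP}\ \inf_{M\in\cT}\cE(M,f).
\]
\end{lem}

\begin{proof}
Let $V$ be the left-hand side. Clearly $\inf_{M\in\cT}\cE(M,f)\le V$ for each
$f$. For the converse, let $M_1,M_2,\dots$ be dense in $\cT$. By
\eqref{eq:sum}, the set
\[
C_n\triangleq\{(\cE(M_1,f),\dots,\cE(M_n,f)):f\in\cP\}\subseteq\R^n
\]
is convex. Suppose it misses the open orthant $(V-1/n,\infty)^n$. A separating
hyperplane then gives a probability vector $p$ with $\ip pc\le V-1/n$ for all
$c\in C_n$, contrary to the definition of $V$.

So some $f_n\in\cP$ has $\cE(M_k,f_n)>V-1/n$ for all $k\le n$. The ultraproduct
$f$ of the $f_n$ satisfies $\cE(M_k,f)\ge V$ for all $k$. By continuity,
$\cE(M,f)\ge V$ on $\cT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}\textup{(a)}]
Each run of a span algorithm on $f$ is the run of some FSFOM on $f$, and
mixtures are span algorithms. Apply Lemma~\ref{lem:minimax} with
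$\cT=\mathcal M_N$.
\end{proof}

Part (b) is proved in Appendix~\ref{app:precision}. Note that $V_N>0$. Indeed,
take a suitably scaled quadratic $\frac12\ip x{Ax}-bx^{(1)}$ on $\R^{N+1}$, with
$A$ positive definite and irreducibly tridiagonal. The last coordinate of every
iterate is zero, whereas that of the minimizer is not.

\paragraph{A convex design hierarchy.}
Under (D), fix methods $M_1,\dots,M_K$ and collect their iterates together with
$x_\star$. Impose the interpolation inequalities of \cite{THG17} on all pairs of
these points, including pairs from different methods. Then maximize $t$ subject
to $\norm{x_\star}^2\le1$ and $t\le\norm{\nabla f(x_N^{(k)})}^2$ for every $k$.
This is an SDP in the Gram matrix and the function values. By
Lemma~\ref{lem:minimax}, its value is the least risk of a mixture of
$M_1,\dots,M_K$. If the sequence $M_1,M_2,\dots$ is dense in $\mathcal M_N$,
these values decrease to $V_N$.

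\section{What randomization gains}\label{sec:cases}

\subsection{Smooth convex functions: a gap at every horizon}

\subsubsection*{Separation theorem}

\begin{thm}\label{thm:gap}
Let $\mu=0$ and $N\ge1$, and assume \textup{(D)} or \textup{(F)}. There is
$\gamma_N>0$ such that every deterministic algorithm on $\R^d$ with $d\ge2N+2$
has risk at least $V_N+\gamma_N$. Consequently, one mixture of FSFOMs has
strictly smaller risk than all of these algorithms.
\end{thm}

\begin{cor}
Let $\mu=0$ and $N\ge1$, and assume \textup{(D)}. Then $V_N<L^2/\Omega_N^2$, and
no instance forces $\norm{\nabla f(x_N)}^2\ge L^2/\Omega_N^2$ on all span
algorithms. The same holds under \textup{(F)} for the guarantee of OGM-G.
\end{cor}

The corollary follows by applying Theorem~\ref{thm:gap} to these two methods
and using Theorem~\ref{thm:minimax}(a).

\subsubsection{Separation proof}

Rescale so that $L=1$, and write $V=V_N$. Every instance now satisfies
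$f\ge-1$, in case (D) as well.

A deterministic algorithm with risk $V$ would have to output a saddle point
when run on $f^{\mathrm{hard}}$. Its gradient would be the smallest in the
explored subspace, and also the largest compatible with the answers.
Lemma~\ref{lem:saddle} shows that no such point exists. Lemma~\ref{lem:far}
supplies the compactness needed for a uniform gap.

\paragraph{Interpolation.}
We use standard facts on Moreau envelopes \cite{BC17}. Each
$f\in\mathcal F_{0,1}$ has the form
$f(x)=\min_y\{\varphi(y)+\frac12\norm{x-y}^2\}$ for a closed proper convex
$\varphi$, and conversely. The two functions have the same infimum and the same
minimizers. Moreover $g=\nabla f(x)$ if and only if $g\in\partial\varphi(x-g)$,
and in that case $f(x)=\varphi(x-g)+\frac12\norm g^2$.

For a family of triples $(x_i,g_i,f_i)$, write
\[
y_i\triangleq x_i-g_i,\qquad
\varphi_i\triangleq f_i-\tfrac12\norm{g_i}^2,\qquad
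\cD_{i,j}\triangleq\varphi_i-\varphi_j-\ip{g_j}{y_i-y_j}.
\]
Triples sampled from a function in $\mathcal F_{0,1}$ have all
$\cD_{i,j}\ge0$. Conversely, if all $\cD_{i,j}\ge0$, then the envelope of
$\sup_j\{\varphi_j+\ip{g_j}{\cdot-y_j}\}$ interpolates the family, which may be
infinite. If also all $\varphi_i\ge-1$, we include the constant $-1$ in the
supremum, so that the interpolant is at least $-1$. We call this function the
\emph{canonical interpolant}.

\begin{lem}[Ray inequality]\label{lem:ray}
Let $f\in\cP$ and $g=\nabla f(x)$. Let $v\in\partial\varphi(x-g)$ satisfy
$\ip{g-v}v=0$. If $\norm{\nabla f(x-sv)}^2\ge G$ for all $s\ge0$, then
\[
s\norm v^2\le f(x)+1+\tfrac12\left(\norm g^2-G\right)e^s
\qquad\text{for all }s\ge0.
\]
\end{lem}

\begin{proof}
Since $\nabla f(x-g+v)=v$, the function $f-\ip v\cdot$ is minimized at $x-g+v$.
Let $\Delta(s)$ be its suboptimality at $x-sv$. The envelope formula gives
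\[
\Delta(0)=\tfrac12\norm{g-v}^2=\tfrac12\left(\norm g^2-\norm v^2\right).
\]
Put $g_s=\nabla f(x-sv)$ and $b=\frac12(G-\norm v^2)$. Smoothness gives
$\frac12\norm{g_s-v}^2\le\Delta(s)$, so
\[
\Delta'(s)=\ip{v-g_s}v
=\tfrac12\norm{g_s-v}^2-\tfrac12\left(\norm{g_s}^2-\norm v^2\right)
\le\Delta(s)-b .
\]
By Gr\"onwall's inequality and $\Delta(0)\ge b$,
\[
\Delta(s)-\Delta(0)\le(\Delta(0)-b)e^s=\tfrac12\left(\norm g^2-G\right)e^s .
\]
The left-hand side equals $f(x-sv)-f(x)+s\norm v^2$, and $f\ge-1$.
\end{proof}

Next, consider triples sampled from $f\in\cP$ at $x_0=0,x_1,\dots,x_N$. Freeze
the triples indexed by $I\triangleq\{0,\dots,N-1\}$ and the point $x_N$. A
\emph{completion} consists of the remaining quantities, subject to the
following constraints, with $g_\star=0$.
\begin{itemize}
\item In case (F), the variables are $(g_N,\varphi_N)$. The constraints are
$\cD_{N,i}\ge0$ and $\cD_{i,N}\ge0$ for $i\in I$, and
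$\cD_{N,\star}\triangleq\varphi_N+1\ge0$.
\item In case (D), the variables are $(g_N,\varphi_N,x_\star,f_\star)$. The
constraints are $\frac12(1-\norm{x_\star}^2)\ge0$, and $\cD_{i,j}\ge0$ for
distinct $i,j\in I\cup\{N,\star\}$ not both in $I$.
\end{itemize}
The canonical interpolant of any completion belongs to $\cP$.

\begin{lem}[No saddle point]\label{lem:saddle}
Let $S$ be a subspace containing $x_0,\dots,x_N$ and $g_0,\dots,g_{N-1}$.
Suppose that
\[
\norm{\nabla f(x_N)}=\min_{x\in S}\norm{\nabla f(x)}>0 .
\]
Then some completion satisfies all constraints strictly and has
$\norm{g_N}>\norm{\nabla f(x_N)}$.
\end{lem}

\begin{proof}
Start from the completion given by $f$, and write $g=\nabla f(x_N)$ and
$y=x_N-g$. If some direction increases $\frac12\norm{g_N}^2$ and every active
constraint to first order, a small step along it proves the lemma.

Otherwise, Gordan's alternative gives a vanishing combination of the gradients
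of these functions, with nonnegative multipliers that are not all zero. Denote
the multipliers by $\kappa$ for the objective, $a_i$ for $\cD_{N,i}$, and $b_i$
for $\cD_{i,N}$, where $i\in I\cup\{\star\}$ and $b_\star$ is absent in case
(F). In case (D), write also $c_i$ for $\cD_{\star,i}$, $i\in I$, and $\theta$
for the norm constraint. The constraints $\cD_{i,\star}\ge0$ with $i\in I$ are
inactive, because $y_i\in S$ is not a minimizer.

The components in $\varphi_N$ and $g_N$ read
\begin{equation}\label{eq:fj1}
\sum_ia_i=\sum_ib_i,\qquad
\kappa g+\sum_ia_ig_i-\sum_ib_i(y_i-y+g)=0 .
\end{equation}
In case (D), the components in $f_\star$ and $x_\star$ read
\begin{equation}\label{eq:fj2}
a_\star=b_\star+\sum_{i\in I}c_i,\qquad
b_\star g+\sum_{i\in I}c_ig_i+\theta x_\star=0 .
\end{equation}
If $\sum_ia_i=0$, all multipliers vanish, since $g\ne0$ and $x_\star\ne0$. We
may therefore normalize $\sum_ia_i=\sum_ib_i=1$.

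Put $v=\sum_ia_ig_i\in S$ and $\bar y=\sum_ib_iy_i$. An active constraint
$\cD_{N,i}=0$ gives $g_i\in\partial\varphi(y)$. An active constraint
$\cD_{i,N}=0$ gives $g\in\partial\varphi(y_i)$. By convexity and
\eqref{eq:fj1},
\begin{equation}\label{eq:fj3}
v\in\partial\varphi(y),\qquad g\in\partial\varphi(\bar y),\qquad
\kappa g=(g-v)+(\bar y-y).
\end{equation}

\emph{Step 1: $g-v\perp S$.}
For $\delta\in S$ let $u=\nabla f(x_N+\delta)-g$, so $\norm u\le\norm\delta$ and
$g+u\in\partial\varphi(y+\delta-u)$. Monotonicity of $\partial\varphi$, applied
against the two inclusions in \eqref{eq:fj3}, gives
\[
\ip{\delta-u}{g-v+u}\ge0,\qquad \ip{y-\bar y+\delta-u}u\ge0 .
\]
Adding these and using the identity in \eqref{eq:fj3},
\[
\ip\delta{g-v}\ge\kappa\ip ug-2\ip{\delta-u}u .
\]
Minimality of $\norm g$ gives $2\ip ug\ge-\norm u^2$. Hence
$\ip\delta{g-v}\ge-\frac12(\kappa+1)\norm\delta^2$ for every $\delta\in S$, which
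forces $g-v\perp S$.

\emph{Step 2: $g\perp S$.}
By Step 1, Lemma~\ref{lem:ray} applies at $x_N$ with $G=\norm g^2$. It gives
$s\norm v^2\le f(x_N)+1$ for all $s\ge0$. Thus $v=0$, and $g\perp S$.

\emph{Step 3: $b_i=0$ for $i\in I$.}
Suppose $b_i>0$, and let $g'=\nabla f(y_i)$, so that
$g'\in\partial\varphi(y_i-g')$. Both $g$ and $g_i$ belong to
$\partial\varphi(y_i)$, so monotonicity gives
\[
\ip{g'}g\ge\norm{g'}^2,\qquad \ip{g'}{g_i}\ge\norm{g'}^2 .
\]
Since $y_i\in S$, we have $\norm{g'}\ge\norm g$, and the first inequality forces
$g'=g$. The second then contradicts $g\perp S$ and $g\ne0$.

In case (F), Step 3 contradicts $\sum_ib_i=1$. In case (D), it gives
$b_\star=1$. Since $a_\star\le1$, equation \eqref{eq:fj2} yields $c_i=0$ for all
$i$, and then $g=-\theta x_\star$. So $x_\star\perp S$, and
$f(x_\star)\ge f(0)+\ip{g_0}{x_\star}=f(0)$. This makes $0\in S$ a minimizer,
again a contradiction.
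\end{proof}

\paragraph{The resisting oracle.}
From now on, let $f(z,w)\triangleq f^{\mathrm{hard}}(z)+\frac12\norm w^2$ on
$\mathcal H\oplus\ell^2$, where $\mathcal H$ is the domain of
$f^{\mathrm{hard}}$. Then $f\in\cP$.

Run a deterministic algorithm on $\R^d$ while maintaining a linear isometry $J$
from a subspace of $\R^d$ onto a subspace $S$ of $\mathcal H\oplus\ell^2$. Both
subspaces start as $\{0\}$. When a query or the output leaves the domain of $J$,
map the new orthogonal direction to an unused basis vector of $\ell^2$. Let
$x_i=(z_i,w_i)$ be the image of the $i$th point. To answer a query, adjoin
$g_i=\nabla f(x_i)$ to $S$, extend $J$ accordingly, and return $f(x_i)$ and
$J^{-1}g_i$. This procedure has two properties.
\begin{itemize}
\item[(R1)] By induction, $S$ is spanned by the used basis vectors of $\ell^2$
and the vectors $\nabla f^{\mathrm{hard}}(z_i)$. So the first block of any point
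of the final $S$ is the output of an FSFOM on $f^{\mathrm{hard}}$. Hence
$\norm{\nabla f}^2\ge V$ on $S$.
\item[(R2)] If $\tilde f\in\cP$, on the same space, agrees with all answers,
then the risk is at least $\norm{\nabla\tilde f(x_N)}^2$. Indeed,
$\dim S\le2N$. So $J$ extends to an isometry on $\R^d$ whose range contains
$\nabla\tilde f(x_N)$ and, in case (D), a minimizer of $\tilde f$ of norm at most
one. The algorithm has the same run on the instance $\tilde f\circ J$.
\end{itemize}

\begin{lem}[Distant points are costly]\label{lem:far}
For every $r\ge1$ there are $r'>r$ and $\gamma>0$, independent of the algorithm
and of $d$, with the following property. If the run above has
$\norm{x_0},\dots,\norm{x_{i-1}}\le r$ and $\norm{x_i}>r'$ for some
$1\le i\le N$, then the algorithm has risk at least $V+\gamma$.
\end{lem}

The proof is deferred to Appendix~\ref{app:far}.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
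Suppose that for each $n$ some deterministic algorithm, in a dimension at least
$2N+2$, has risk at most $V+1/n$. Run it against the resisting oracle, obtaining
points $x_0^n,\dots,x_N^n$ and a subspace $S_n$. Applying Lemma~\ref{lem:far}
for $i=1,\dots,N$ in turn shows that these points are bounded uniformly in $n$.
By (R1) and (R2),
\[
\norm{\nabla f}^2\ge V\ \text{ on }S_n,\qquad
\norm{\nabla f(x_N^n)}^2\le V+1/n .
\]

Pass to the ultraproduct of the constant sequence $f$, and put $x_i=(x_i^n)$.
Let $S$ be the span of $x_0,\dots,x_N$ and of the gradients at
$x_0,\dots,x_{N-1}$. Each point of $S$ has a representative whose $n$th term
lies in $S_n$. Therefore $x_N$ minimizes the squared gradient norm over $S$,
with value $V>0$.

Lemma~\ref{lem:saddle} gives a completion with strict constraints and
$\norm{g_N}^2>V+\gamma$ for some $\gamma>0$. Choose representatives of its
vectors. There are finitely many strict inequalities, so they all hold at index
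$n$ for a set of $n$ in $\mathcal U$, hence for arbitrarily large $n$. For such
$n$, the canonical interpolant belongs to $\cP$ and agrees with the answers. By
(R2) the risk exceeds $V+\gamma$, which is a contradiction.

Finally, any mixture with $\mathcal R(p)<V+\gamma_N$ proves the last claim.
\end{proof}

\subsection{Smooth nonconvex functions: an explicit method}

\subsubsection*{Algorithm statement}

Draw $K\in\{0,\dots,N\}$, giving probability $2/(2N+1)$ to each value below $N$
and $1/(2N+1)$ to $N$. Independently, draw $t\in[0,\pi/2]$ with density
$\cos t$. Run
\[
x_{k+1}=x_k-\frac\pi{2L}\nabla f(x_k),\qquad 0\le k<K .
\]
Output $\hat x=x_K-(t/L)\nabla f(x_K)$ if $K<N$, and $\hat x=x_N$ otherwise.
After padding with zero steps, this is a randomly drawn $N$-step FSFOM.

\subsubsection*{Convergence theorem}

\begin{thm}\label{thm:cos}
If $f$ is bounded below and $\nabla f$ is $L$-Lipschitz, then
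\[
\E\norm{\nabla f(\hat x)}^2\le\frac{2L\,(f(x_0)-\inf f)}{2N+1}.
\]
\end{thm}

For comparison, the best-iterate guarantee for gradient descent in \cite{AKZ22}
has $6\sqrt3/(8N+3\sqrt3)$ in place of $2/(2N+1)$. Its leading constant is
about $1.30$, against $1$ here.

\subsubsection{Convergence proof}

\begin{proof}[Proof of Theorem~\ref{thm:cos}]
Take $L=1$, and let $x_0,\dots,x_N$ be the full sequence of steps of size
$\pi/2$. Fix $k<N$ and put
\[
a=\nabla f(x_k),\qquad g(t)=\nabla f(x_k-ta),\qquad u(t)=g(t)-a\cos t .
\]
The curve $u$ is Lipschitz with $u(0)=0$. Almost everywhere on $(0,\pi/2)$,
\[
\cos t\left(\norm{u'}^2-2\norm u^2\right)
=\cos t\,\norm{u'-u\cot t}^2+\left(\cos t\cot t\,\norm u^2\right)' .
\]
The boundary terms vanish at both ends, so the integral of the left-hand side
over $[0,\pi/2]$ is nonnegative. Expand it, and integrate by parts in the form
$\int\cos t\sin t\,\ip{g'}a=-\int\cos2t\,\ip ga$. This gives
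\[
0\le\frac12\int_0^{\pi/2}\!\cos t\,\norm{g'}^2dt-\frac12\norm a^2
+\int_0^{\pi/2}\!\ip ga\,dt-\int_0^{\pi/2}\!\cos t\,\norm g^2dt .
\]
The first two terms have nonpositive sum, because $\norm{g'}\le\norm a$. The
third equals $f(x_k)-f(x_{k+1})$. Hence
\[
\int_0^{\pi/2}\cos t\,\norm{\nabla f(x_k-ta)}^2\,dt\le f(x_k)-f(x_{k+1}).
\]
Sum over $k<N$, add $\frac12\norm{\nabla f(x_N)}^2\le f(x_N)-\inf f$, and divide
by $N+\frac12$.
\end{proof}

\subsubsection{Design through the minimax identity}

Lemma~\ref{lem:minimax} lets the designer choose stepsizes with full knowledge
of $f$. Suppose the gradient has norm at least $G$ at every point that gradient
descent can reach. Along a ray it then turns by at most $L/G$ radians per unit
length. A step of length $\pi G/(2L)$ therefore lowers $f$ by at least
$\int_0^{\pi G/(2L)}G\cos(Ls/G)\,ds=G^2/L$. Summing over the steps predicts the
bound of Theorem~\ref{thm:cos}, and Lemma~\ref{lem:minimax} guarantees that
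mixtures approach it. The proof above makes the distribution explicit.

\section{Conclusion}\label{sec:conclusion}

For the gradient norm, mixtures of fixed-step methods determine the minimax
risk of span algorithms, and that of arbitrary randomized algorithms in the
limit of high precision. On smooth convex functions in high dimension, they
outperform every deterministic algorithm at every horizon. An automated search
for optimal methods should therefore range over mixtures. For a finite list of
candidate methods, that search is convex.

Three questions remain. We do not know the asymptotic constant of $V_N$. We do
not know whether the relative gap $\gamma_N/V_N$ can be kept bounded away from
zero. Theorem~\ref{thm:minimax} also does not cover randomized algorithms that
both leave the gradient span and use exact answers or unbounded queries.

\begin{thebibliography}{99}\small
\bibitem{AKZ22} H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. The exact
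worst-case convergence rate of the gradient method with fixed step lengths for
$L$-smooth functions. \emph{Optim. Lett.}, 16, 2022.
\bibitem{Adapt26} \emph{Adaptive gradient descent breaks the silver rate.}
arXiv:2612.38130.
\bibitem{AP24} J. M. Altschuler and P. A. Parrilo. Acceleration by random
stepsizes: hedging, equalization, and the arcsine stepsize schedule. Preprint,
2024.
\bibitem{BC17} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}. 2nd ed., Springer, 2017.
\bibitem{CDHS20} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds
for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{DVR24} S. Das Gupta, B. P. G. Van Parys, and E. K. Ryu.
Branch-and-bound performance estimation programming: a unified methodology for
constructing optimal optimization methods. \emph{Math. Program.}, 204, 2024.
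\bibitem{Drori17} Y. Drori. The exact information-based complexity of smooth
convex minimization. \emph{J. Complexity}, 39, 2017.
\bibitem{Drori26} Y. Drori. Exact oracle complexity for function-value
suboptimality under weighted initial conditions. arXiv:2609.33360.
\bibitem{DT20} Y. Drori and A. B. Taylor. Efficient first-order methods for
convex minimization: a constructive approach. \emph{Math. Program.}, 184, 2020.
\bibitem{DT22} Y. Drori and A. B. Taylor. On the oracle complexity of smooth
strongly convex minimization. \emph{J. Complexity}, 68, 2022.
\bibitem{DT14} Y. Drori and M. Teboulle. Performance of first-order methods for
smooth convex minimization: a novel approach. \emph{Math. Program.}, 145, 2014.
\bibitem{GL13} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods
for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{GJP26} B. Grimmer, S. Jo, and C. Park. On minimax optimality and
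uniqueness of fixed-step first-order methods for smooth convex optimization.
arXiv:2609.07671.
\bibitem{Hei80} S. Heinrich. Ultraproducts in Banach space theory.
\emph{J. Reine Angew. Math.}, 313, 1980.
\bibitem{KF16} D. Kim and J. A. Fessler. Optimized first-order methods for
smooth convex minimization. \emph{Math. Program.}, 159, 2016.
\bibitem{KF21} D. Kim and J. A. Fessler. Optimizing the efficiency of
first-order methods for decreasing the gradient of smooth convex functions.
\emph{J. Optim. Theory Appl.}, 188, 2021.
\bibitem{KRD26} H. Kim, E. K. Ryu, and S. Das Gupta. A domain-specific harness
for end-to-end automation of optimization research. arXiv:2608.07407.
\bibitem{Nem92} A. S. Nemirovsky. Information-based complexity of linear
operator equations. \emph{J. Complexity}, 8, 1992.
\bibitem{NY83} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.
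\bibitem{Rand26} \emph{On randomization in smooth convex optimization and
beating the silver exponent.} arXiv:2612.42935.
\bibitem{THG17} A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly
convex interpolation and exact worst-case performance of first-order methods.
\emph{Math. Program.}, 161, 2017.
\bibitem{WS16} B. Woodworth and N. Srebro. Tight complexity bounds for
optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{Yao77} A. C.-C. Yao. Probabilistic computations: toward a unified
measure of complexity. \emph{FOCS}, 1977.
\end{thebibliography}

\appendix

\section{Deferred proof for finite-precision algorithms}\label{app:precision}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}\textup{(b)}]
For a fixed mixture, oracle errors of size $\nu$ move the iterates by $O(\nu)$,
uniformly over $\cP$. For small $\nu$ the iterates also have norm at most
$1/\nu$. So the upper limit of the infimal risk is at most $V_N$.

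For the lower bound, fix $\nu>0$, a precision-$\nu$ algorithm, and
$0<\eta\le\nu/2$.

\emph{Step 1: a finite-dimensional instance.}
Consider the recursions
\begin{equation}\label{eq:beta}
\hat z_t=\sum_{s<t}\beta_{t,s}\left(\nabla f(\hat z_s)-L\hat z_s\right),
\qquad 0\le t\le N,\qquad |\beta_{t,s}|\le2/\nu^2 .
\end{equation}
Each is an FSFOM whose stepsizes are polynomials in $\beta$. They form a compact
set $\cT\subseteq\mathcal M_N$. Restrict $f^{\mathrm{hard}}$ to a
finite-dimensional subspace that retains the runs of a sufficiently fine finite
net of $\cT$. Iterates are Lipschitz in $M$ uniformly over $\cP$, so we obtain
$f\in\cP$ on some $\R^n$ with
\begin{equation}\label{eq:net}
\sqrt{\cE(M,f)}\ge\sqrt{V_N}-\eta\qquad\text{for all }M\in\cT .
\end{equation}

\emph{Step 2: the oracle.}
Put $\psi=f-\frac L2\norm\cdot^2$. Let $Q\colon\R^n\oplus\R^N\to\R^d$ be a
uniformly random linear isometry, independent of the seed, and let $U$ be its
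restriction to $\R^n$. Define
\[
F(x)=\tfrac L2\norm x^2+\psi(U^\top x)
=f(U^\top x)+\tfrac L2\norm{x-UU^\top x}^2 .
\]
Then $F\in\cP$ and $\norm{\nabla F(x)}\ge\norm{\nabla f(U^\top x)}$.

Fix finite $\eta$-nets of the values taken by $\psi$ and by $\nabla\psi$ on the
ball of radius $1/\nu$. Write $z_t=U^\top x_t$. For $t<N$, let $a_t$ and $r_t$ be
the net points nearest to $\psi(z_t)$ and $\nabla\psi(z_t)$, with ties broken in
a fixed order. Put $c_t=(r_t,\frac\nu2e_t)$, where $e_0,\dots,e_{N-1}$ is the
standard basis of $\R^N$. The oracle returns the value
$\frac L2\norm{x_t}^2+a_t$ and the gradient $Lx_t+Qc_t$. Both errors are at most
$\nu$.

\emph{Step 3: the points nearly obey the span condition.}
Fix $t\le N$ and one possible list $(a_s,c_s)_{s<t}$. Let
$E=\operatorname{span}\{c_s:s<t\}$. Feed the algorithm the answers formed from
this list, whether or not they are accurate. Its next point $x$ depends only on
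the seed and on $Q|_E$. Conditionally on these, $Qu$ is uniform on the unit
sphere of $(QE)^\perp$ for every unit vector $u\perp E$. Summing over an
orthonormal basis of $E^\perp$ gives
\[
\E\operatorname{dist}(Q^\top x,E)^2\le\frac{n+N}{(d-N)\nu^2}.
\]
The number of possible lists is finite and does not depend on $d$. By Markov's
inequality and a union bound, all these distances are at most $\eta$, with
probability tending to one as $d\to\infty$. This event covers in particular the
lists produced in the actual run.

\emph{Step 4: comparison with an FSFOM.}
On this event, write the projection of $Q^\top x_t$ onto $E$ as
$\sum_{s<t}\beta_{t,s}c_s$. Its norm is at most $1/\nu$, so its last $N$
coordinates show that $|\beta_{t,s}|\le2/\nu^2$. Its first $n$ coordinates give
\[
\Bigl\lVert z_t-\sum_{s<t}\beta_{t,s}\nabla\psi(z_s)\Bigr\rVert
\le\left(1+2N/\nu^2\right)\eta .
\]
Let $\hat z_t$ solve \eqref{eq:beta} with these coefficients. Since
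$\nabla\psi$ is $2L$-Lipschitz, induction gives $\norm{z_N-\hat z_N}\le C\eta$,
where $C$ depends only on $N$, $L$, and $\nu$. By \eqref{eq:net},
\[
\norm{\nabla F(x_N)}\ge\sqrt{V_N}-(1+LC)\eta .
\]
The risk is at least the average over $Q$ of the expected loss. Letting
$d\to\infty$ and then $\eta\to0$ shows that it is at least $V_N$.
\end{proof}

\section{Deferred proof for distant points}\label{app:far}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
We switch to an instance that keeps the earlier answers and reveals nothing at
$x_i$. The constants are chosen in the order $\rho$, $K$, $\epsilon$, $T$.

\emph{Step 1: an interpolant that reveals no new direction.}
Let $S_0$ be the span of $x_j$ and $g_j$ for $j<i$. Let $\mathcal O$ be the group
of orthogonal maps of $\mathcal H\oplus\ell^2$ that fix $S_0$ pointwise.
Consider the following triples:
\begin{itemize}
\item the observed triples $(x_j,g_j,f_j)$, $j<i$;
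\item the outer triples $(x,\,x/2,\,\norm x^2/4)$, $\norm x\ge\rho$;
\item in case (D), the triples $(Ox_\star,\,0,\,f_\star)$, $O\in\mathcal O$.
\end{itemize}
The interpolation inequalities hold among the outer triples, which come from a
quadratic. They hold among the others because $f\circ O^{-1}$ has the same
observed triples as $f$, and two copies of the minimizer have gap zero. Between
an outer triple and one of the others, both gaps are
$\norm x^2/8-O(\norm x)$, with a constant depending only on $r$.

So all the inequalities hold for a suitable $\rho=\rho(r)>r$. Let $\xi\ge-1$ be
the canonical interpolant. It is invariant under $\mathcal O$. Reflecting in
the subspace $S_0+\R x$ shows that $\nabla\xi(x)\in S_0+\R x$.

\emph{Step 2: the new instance.}
Fix a smooth $\chi_0\colon\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$
on $[2,\infty)$. For $0<\epsilon\le\frac12$ and $T>\max\{1,\log\rho\}$, put
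\[
\chi(x)=\chi_0\!\left(\frac{\log\norm x}T\right),\qquad
\tilde f=\xi+(1-\epsilon)\chi\cdot(f-\xi),\qquad r'=e^{2T},
\]
with $\chi(0)=1$. A differentiable function lies in $\mathcal F_{0,1}$ exactly
when its gradient minus $x/2$ is $\frac12$-Lipschitz. This property is local.

For $\norm x<e^T$, the function $\tilde f$ is a fixed convex combination of $f$
and $\xi$, so it has the property there. For $\norm x>\rho$,
\[
\tilde f-\tfrac14\norm\cdot^2=(1-\epsilon)\chi\psi,\qquad
\psi\triangleq f-\tfrac14\norm\cdot^2 .
\]
Here $\nabla\psi$ is $\frac12$-Lipschitz, $|\psi|=O(\norm x^2)$, and
$\norm{\nabla\psi}=O(\norm x)$. Also
$\norm{\nabla^k\chi}=O(T^{-1}\norm x^{-k})$ for $k=1,2$. By the product rule, the
local Lipschitz constant of $\nabla\tilde f-x/2$ is at most
$(1-\epsilon)/2+O(1/T)$. Thus $\tilde f\in\mathcal F_{0,1}$ once $T$ is large.

Moreover, $\tilde f\ge-1$, it agrees with the earlier answers, and
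$\nabla\tilde f(x_\star)=0$ in case (D). Hence $\tilde f\in\cP$.

\emph{Step 3: the rest of the run.}
From query $i$ on, answer with $\tilde f$. At $x_i$ its gradient is $x_i/2$, so
no gradient is adjoined to $S$. At each later query $x$, adjoin $\nabla f(x)$ as
before. This suffices because
$\nabla\tilde f(x)\in S_0+\R x+\R\nabla f(x)$. Property (R2) still holds. It
remains to bound $\norm{\nabla\tilde f(x)}^2$ from below at the output $x$.

If $\norm x\ge e^T$, then convexity and $\tilde f(0)=0$ give
\[
\norm{\nabla\tilde f(x)}\ge\frac{\tilde f(x)}{\norm x}
\ge\frac\epsilon4e^T-1\ge\sqrt{V+1}
\]
for large $T$. This covers the case $i=N$.

Otherwise $i<N$, and only $N-1$ gradients of $f$ have been adjoined. With
$g=\nabla f(x)$, the argument of (R1) therefore gives $\norm{\nabla f}^2\ge V$ on
the whole ray $x-sg$, $s\ge0$. Since $\chi=1$ near $x$,
\begin{equation}\label{eq:mix}
\norm{\nabla\tilde f(x)}^2\ge(1-\epsilon)^2\norm g^2
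+2\epsilon(1-\epsilon)\ip g{\nabla\xi(x)} .
\end{equation}
If $\norm x\le\rho$, the inner product is at least $-(\rho+2)^2$. If
$\norm x>\rho$, it equals $\frac12\ip gx\ge\frac12f(x)\ge-\frac12$. Set
\[
K=\max\Bigl\{4V+2,\ \sup_{\norm u\le\rho}f(u)\Bigr\}.
\]

If $f(x)>K$, then $\norm x>\rho$, and the right-hand side of \eqref{eq:mix} is
at least
\[
(1-2\epsilon)V+\epsilon(2V+1)=V+\epsilon .
\]

If $f(x)\le K$, apply Lemma~\ref{lem:ray} with $v=g$, $G=V$, and $s=(K+2)/V$. It
gives $\norm g^2\ge V+2e^{-s}$. For $\epsilon$ small in terms of $V$, $\rho$,
and $K$, the right-hand side of \eqref{eq:mix} is then at least $V+e^{-s}$.

The lemma follows with $\gamma=\min\{\epsilon,\,e^{-(K+2)/V}\}$.
\end{proof}

\end{document}
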